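# TIGHT EXPONENTS FOR ENCODING POLYMATROIDS BY MATROIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An integral polymatroid becomes a matroid when each unit of capacity is made a separate element. We ask how many elements are needed if an element may represent a block of units and an $\varepsilon$ fraction of value may be lost. For $n$ coordinate types and fixed accuracy, the answer is $n^{1/(2\varepsilon)\pm O(1)}$. The upper bound is independent of the numerical rank and uses one matroid for all nonnegative DR-submodular objectives. The lower bound holds for transportation polymatroids and linear objectives. It persists if the encoding is random, mixes several types in one element, or intersects a constant number of matroids. The same exponent determines how finely items must be split before a submodular valuation is close to a gross-substitutes valuation.

## 1 INTRODUCTION

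Polymatroids describe allocations in which each of $n$ types can receive many units. The classical reduction to matroids creates one token per unit (Helgason, 1974). Its size is at least the numerical rank $r$, which can be exponential in $n$. Ene and Nguyen (2016) compress the objective using $O(\log r)$ blocks per type, but the feasible sets of blocks need not form a matroid.

Anonymous (2026, Appendix C.6) notes both obstacles while developing nearly linear algorithms for matroids and polymatroids. That paper shows that binary blocks violate augmentation, and it gives a separate polymatroid algorithm based on capacity scales. Binary blocks, however, are only one possible encoding. This suggests a more basic question:

*How large must a matroid be to stand in for a polymatroid, up to a factor $1-\varepsilon$?*

An **encoding** of a polymatroid $P\subseteq\mathbb R_+^E$ is a matroid whose elements, called tokens, carry vectors $v_s\in\mathbb R_+^E$. The load $v(I)=\sum_{s\in I}v_s$ of every independent set must lie in $P$. In a **block encoding**, each token carries an integer number of units of a single type. Write $v(I;A)$ for the load on the types in $A$, and $\rho$ for the rank function of $P$. An encoding is **$\varepsilon$-accurate** if

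$$\max_{I\text{ independent}}v(I;A)\ge(1-\varepsilon)\rho(A)\qquad\text{for every }A\subseteq E. \tag{1.1}$$

This only asks that linear objectives with zero–one coefficients be approximately preserved.

**Our contributions.**

- **Encodings of rank-independent size.** We construct one block encoding that approximately preserves every nonnegative DR-submodular objective. It combines two ways of separating capacity scales whose losses are complementary.
- **A matching lower bound.** The leading term of our exponent, including its constant $1/2$, is optimal in a much larger class of encodings.
- **Item splitting.** We obtain the same exponent for approximating submodular valuations by gross substitutes on pieces of the items.

**Theorem 1.1 (Main result).** *Fix $0<\varepsilon<1$.*

*(i) Every integral polymatroid on $n$ types has a block encoding with $O_\varepsilon(n^{1/(2\varepsilon)+5})$ tokens such that, for every nonnegative DR-submodular $f$,*

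$$\max_{I\text{ independent}}f(v(I))\ge(1-\varepsilon)\max_{x\in P\cap\mathbb Z^E}f(x).$$

*The construction is deterministic. An independence query takes time polynomial in $n$ and $\log(r+2)$, given an integer-feasibility oracle.*

*(ii) For all large $n$, some transportation polymatroid on $n$ types requires*

$$\Omega_\varepsilon\big((n/\log n)^{1/(2\varepsilon)-1/2}\big)$$

*tokens in every $\varepsilon$-accurate encoding.*

With $n^c$ tokens, for a large constant $c$, the best worst-case ratio is therefore

$$1-\frac1{2c}\pm O(c^{-2}).$$

The hard instances have rank $n^{O(1/\varepsilon)}$, so no bound of the form $C(\varepsilon)\operatorname{poly}(n,\log r)$ is possible. Theorem 3.1 shows that a nearly quadratic number of tokens is needed as soon as $\varepsilon<1/3$. Hence the nearly linear polymatroid algorithm of Anonymous (2026) cannot be replaced by a matroid algorithm run on an encoding of nearly linear size.

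These lower bounds concern encodings chosen before the objective, and they are not query lower bounds. We do not determine the additive constant in the exponent.

| Representation | Tokens | Loss | Matroid? |
|---|---|---|---|
| Units (Helgason, 1974) | up to $nr$ | $0$ | Yes |
| Binary blocks (Ene and Nguyen, 2016) | $O(n\log r)$ | $0$ | No |
| This work | $n^{1/(2\varepsilon)\pm O(1)}$, necessary and sufficient | $\varepsilon$ | Yes |

Table 1: Objective-independent representations of an integral polymatroid.

### 1.1 Preliminaries

For a normalized monotone submodular $\rho$ on $E=[n]$, let
$$P(\rho)=\{x\ge0:x(A)\le\rho(A)\text{ for all }A\subseteq E\}.$$
The polymatroid is integral if $\rho$ is integer-valued. Its rank is $r=\rho(E)$ and its capacities are $u_e=\rho(\{e\})$. A function on the integer box $[0,u]$ is *DR-submodular* if each marginal $f(x+\mathbf 1_e)-f(x)$ is nonincreasing in $x$. We do not assume that $f$ is monotone.

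The upper bound uses three classical facts.

- **(F1)** For polymatroid rank functions, $P(\sigma+\sigma')=P(\sigma)+P(\sigma')$ (Schrijver, 2003, Chapter 44).
- **(F2)** Let $\tau\ge0$ be integer-valued and submodular, with $\tau(\varnothing)=0$. In any finite collection of typed tokens, the sets whose count vectors satisfy $z(A)\le\tau(A)$ for all $A$ form a matroid. This is Helgason's construction for the rank function $A\mapsto\min_{B\supseteq A}\tau(B)$.
- **(F3)** Among random sets with inclusion probabilities $\pi_e$, the set $\{e:U\le\pi_e\}$, with $U$ uniform on $[0,1]$, minimizes the expectation of every submodular function (Lovász, 1983).

### 1.2 Related Work

Bonin, Chun, and Fife (2022) study the exact unit-token matroid. Soma and Yoshida (2018) round over a local matroid on at most $n$ elements, but that matroid depends on a fractional solution already found. De Vries and Vohra (2019) approximate independence systems by inner matroids on the same ground set. We know of no earlier study of the tradeoff in Theorem 1.1.

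The closest technique is the capacity-scale separation of Anonymous (2026, Lemma I.3). It groups capacities into randomly shifted windows of multiplicative width about $n^h$ and loses $1/h$ by discarding types between windows. We borrow these windows. Our treatment of their boundaries loses only about $1/(2h)$, which halves the exponent. Restoring submodularity after rounding by a quadratic correction is an established scaling device (Iwata, 1997; see also Harks, 2026). Our variant leaves small capacities unchanged.

Dobzinski, Feige, Feldman, and Paes Leme (2021) prove an $\Omega(\log n/\log\log n)$ gap between submodular and gross-substitutes valuations on the same items. Their argument compares a large item with many small substitutes, and one step of our lower bound is similar. Splitting items defeats that comparison by itself. Our instances force each split to cause a finer split at the next level.

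## 2 Block Encodings of Rank-Independent Size

A polymatroid whose capacities lie in a bounded range can be approximated with tokens of one size. We therefore approximate $\rho$ by a sum of rank functions, each supported on one capacity window, and encode the summands separately.

**Theorem 2.1 (Block encoding).** *Let $h\ge1$ and $1/\gamma\ge4h$ be integers, and put $\mu=1-1/(2h)-4\gamma$. Every integral polymatroid has a block encoding with at most $hn(n/\gamma^2)^{h+3}$ tokens, of total load at most $u$, with the following property. For every integer $x\in P$, some independent set $I$ satisfies*

$$\mu x\le v(I)\le x+\gamma(u-x). \tag{2.1}$$

*Moreover, $f(v(I))\ge(\mu-\gamma)f(x)$ for every nonnegative DR-submodular $f$.*

### 2.1 Two ways to separate scales

At a window boundary, the small and large types may compete for the same capacity. We can *contract* the small types, leaving the large types only what the small ones cannot use. Alternatively, we can *truncate* the small types, so that together they consume almost nothing on the scale of a large type.

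**Example 2.2 (Complementary losses).** One type of capacity $c$ and $k$ types of capacity $c/k$ share a budget $c$. Contraction preserves the small types and gives the large type nothing. Truncation preserves the large type and gives the small types very little in total. Each method fails on a set where the other succeeds.

This complementarity holds in general. For any set of types, only one boundary matters. Contraction preserves the part of the set below that boundary, and truncation preserves the part above it. By subadditivity, the two methods together lose the value of the set at most once.

### 2.2 Construction

Delete types of capacity zero. Put $\Lambda=n/\gamma^2$ and $c_j=\Lambda^{j+3}$. Define

$$D_j=\{e:u_e<c_j\}\quad(j\ge1),\qquad D_j=\varnothing\quad(j\le0),\qquad W_j=D_{j+h}\setminus D_j.$$

Each type lies in exactly $h$ windows $W_j$, and $W_j$ is empty for $j\le-h$. The contracted and truncated rank functions are

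$$\alpha_j(A)=\rho\big((A\cap W_j)\cup D_j\big)-\rho(D_j),\qquad \beta_j(A)=\min\{\rho(A\cap W_j),\,\gamma c_{j+h}\}.$$

We average them and merge the lowest windows:

$$\sigma_0=\frac1{2h}\sum_{j=1-h}^{0}(\alpha_j+\beta_j),\qquad \sigma_j=\frac{1-2\gamma}{2h}(\alpha_j+\beta_j)\quad(j\ge1).$$

For every $j\ge0$, $\sigma_j$ is a polymatroid rank function supported on $W_j$.

Let $T=\{e:u_e<c_0\}$ be the set of *tiny* types. For $j\ge0$ and $A\subseteq W_j$, set

$$\tau_j(A)=\big\lfloor\sigma_j(A)/\Lambda^j\big\rfloor-|A\setminus T|\,|A|^2. \tag{2.2}$$

Part $j$ of the encoding has $\tau_j(\{e\})$ tokens of each type $e\in W_j$, each carrying $\Lambda^j$ units. A token set is independent if, in every part $j$, its count vector satisfies $z(A)\le\tau_j(A)$ for all $A\subseteq W_j$.

Appendix A proves Theorem 2.1 and Theorem 1.1(i). For fixed $\varepsilon$, these transfer any polynomial-time $a$-approximation for nonnegative submodular maximization over matroids to a $(1-\varepsilon)a$-approximation over integral polymatroids. The transfer preserves monotonicity of the objective and determinism of the algorithm.

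## 3 A Matching Lower Bound

The lower bound applies to a broader model. A *$p$-encoding* uses the common independent sets of $p$ matroids, and its tokens may carry arbitrary nonnegative vectors. A random $p$-encoding is $\varepsilon$-accurate if (1.1) holds in expectation for each fixed $A$.

**Theorem 3.1 (Token lower bound).** *Let $L\ge1$ and $q\ge m\ge2$ be integers with*

$$(2L-1)\varepsilon+9L/m<1. \tag{3.1}$$

*There is a transportation polymatroid with $Lm^2q$ types and rank at most $2mq^L$ such that every $\varepsilon$-accurate random $p$-encoding with at most $N$ tokens satisfies*

$$N\ge\left(\frac{q}{m^2p^2\ln(2N)}\right)^{L}.$$

For fixed $L,m,p$, this is within a polylogarithmic factor of the rank. On these instances, almost no compression is possible.

### 3.1 The transportation instance

Put $K=mq$ and $\kappa_i=q^{i-1}$. There are levels $E_1,\dots,E_L$, each consisting of $K$ groups of $m$ types. Every group at level $i$ has its own supplier with supply $\kappa_i$. A level-$i$ type accepts at most $\kappa_i$ units. It may draw from its group's supplier and, if $i\ge2$, from all suppliers at level $i-1$.

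The deliverable vectors form an integral polymatroid, and $\rho(A)$ is the maximum flow to $A$ (Megiddo, 1974). A *transversal* of a level contains one type from each of its groups.

### 3.2 Why each level multiplies the token count

Consider how many tokens an independent set needs in order to supply a given fraction of $\rho(A)$. We make three comparisons.

1. A random transversal needs about $K$ times as many tokens as a typical type in its level. Few tokens can be tailored to a random choice.
2. A typical type in a group needs about as many tokens as the whole group, up to a factor depending on $m$ and $p$. This comparison loses an $\varepsilon$ fraction of the load.
3. A group needs about as many tokens as a transversal of the preceding level, because they compete for nearly the same supply. This loses another $\varepsilon$.

Each level thus multiplies the token count by nearly $n$ and uses $2\varepsilon$ of the available accuracy. The argument can be repeated about $1/(2\varepsilon)$ times. Appendix B gives the proof.

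## 4 Splitting Items into Gross Substitutes

A normalized monotone valuation $w$ is *gross substitutes* if, whenever some prices rise, the elements of a demanded set whose prices are unchanged remain together in some demanded set.

Suppose each item of a normalized monotone submodular valuation $\rho$ is divided into pieces, and let $S_A$ denote the pieces of the items in $A$. An *$\varepsilon$-splitting* of $\rho$ is a gross-substitutes valuation $w$ on the pieces such that

$$(1-\varepsilon)\rho(A)\le w(S_A)\le\rho(A)\qquad\text{for all }A.$$

**Theorem 4.1 (Item splitting).** *Fix $0<\varepsilon<1$. Every normalized monotone submodular valuation on $n$ items has an $\varepsilon$-splitting with $O_\varepsilon(n^{1/(2\varepsilon)+5})$ pieces. Some valuations require $\Omega_\varepsilon(n^{1/(2\varepsilon)-1/2})$ pieces.*

The upper bound uses only weighted matroid rank functions, so the full gross-substitutes class does not improve the leading exponent. The proof is in Appendix C.

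## SUPPLEMENTARY MATERIAL: COMPLETE PROOFS

## A The block encoding

### A.1 The two losses are complementary

**Lemma A.1 (Window decomposition).** *Let $\lambda=(1-\frac1{2h})(1-\gamma)(1-2\gamma)$. Then*

$$\lambda\rho\le\sum_{j\ge0}\sigma_j\le\rho.$$

*Proof.* Fix a nonempty set $A$.

**Step 1: bound each residue class from above.** Submodularity gives
$$\alpha_j(A)\le\rho(A\cap D_{j+h})-\rho(A\cap D_j).$$
Over the indices $j$ in one residue class modulo $h$, these bounds telescope to $\rho(A)$.

For the $\beta$ terms of that class, let $J$ be its largest index with $W_J\cap A\ne\varnothing$. If $J\le0$, the lower windows of the class are empty, and the only contribution is $\beta_J(A)\le\rho(A)$. If $J\ge1$, then $\rho(A)\ge c_J$, and the lower windows contribute at most

$$\gamma c_J(1+\Lambda^{-h}+\Lambda^{-2h}+\cdots)\le2\gamma\rho(A).$$

The term $\beta_J$ carries the factor $1-2\gamma$, so the weighted total is again at most $\rho(A)$. Summing over both families and all $h$ classes, and dividing by $2h$, proves the upper bound.

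**Step 2: locate the boundary that matters.** Let $k\ge0$ be least with $\rho(A)\le\gamma c_{k+1}$. Then $A\subseteq D_{k+1}$, and

$$\rho(D_{k-1})\le\gamma\rho(A). \tag{A.1}$$

Indeed, $D_{k-1}$ is empty if $k\le1$. Otherwise, minimality of $k$ gives $\rho(D_{k-1})\le nc_{k-1}=\gamma^2c_k<\gamma\rho(A)$.

**Step 3: count the windows that cross this boundary.** For $k+1-h\le j\le k$, we have $A\cap W_j=A\setminus D_j$, and the truncation in $\beta_j(A)$ is inactive. For the $h-1$ such indices with $j<k$, both $\alpha_j(A)$ and $\beta_j(A)$ are at least
$$\rho(A)-\rho(D_j)\ge(1-\gamma)\rho(A).$$

**Step 4: combine the two windows that meet there.** By (A.1) and subadditivity,

$$\alpha_{k-h}(A)+\beta_k(A)\ge\rho(A\cap D_k)-\gamma\rho(A)+\rho(A\setminus D_k)\ge(1-\gamma)\rho(A).$$

This includes $k=0$, where $\alpha_{-h}=0$. Altogether,
$$\sum_j(\alpha_j+\beta_j)(A)\ge(2h-1)(1-\gamma)\rho(A).$$
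Each nonzero term has weight at least $(1-2\gamma)/(2h)$ in $\sum_j\sigma_j$. ∎

### A.2 Rounding preserves submodularity

**Lemma A.2 (Integral parts).** *Each $\tau_j$ is normalized, nonnegative, and submodular. On subsets of $T$, $\tau_0=\rho$. If $A\subseteq W_j$ and $A\not\subseteq T$, then*

$$\tau_j(A)\ge(1-\gamma)\sigma_j(A)/\Lambda^j+n. \tag{A.2}$$

*Proof.* **Step 1: tiny sets.** If $A\subseteq T$, then $A\subseteq D_1$ and $\rho(A)\le nc_0\le\gamma c_1$. Hence $\alpha_j(A)=\beta_j(A)=\rho(A)$ for $1-h\le j\le0$. This gives $\tau_0(A)=\sigma_0(A)=\rho(A)$. No window with $j\ge1$ contains a tiny type.

**Step 2: all other sets.** Suppose $A\subseteq W_j$ and $A\not\subseteq T$. Then $\rho(A)\ge c_j$. Since $\gamma c_{j+h}\ge c_j$, we also have $\beta_j(A)\ge c_j$. Using $\gamma\le1/(4h)$, we obtain $\sigma_j(A)\ge c_j/(4h)$ and

$$\gamma\sigma_j(A)/\Lambda^j\ge\frac{n^3}{4h\gamma^5}\ge3n^3.$$

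The floor and the correction in (2.2) subtract at most $1+n^3$. This proves (A.2), and nonnegativity follows.

**Step 3: second differences.** For distinct $a,b\in W_j\setminus A$, write
$$\Delta F=F(A+a+b)+F(A)-F(A+a)-F(A+b).$$
If $A+a+b\subseteq T$, Step 1 gives $\Delta\tau_j=\Delta\rho\le0$. Otherwise, the correction $\psi(A)=|A\setminus T||A|^2$ satisfies

$$\Delta\psi=2|A\setminus T|+|\{a,b\}\setminus T|\,(2|A|+3)\ge2.$$

The floor of a submodular function has second differences less than $2$. Hence $\Delta\tau_j\le0$. ∎

### A.3 Proof of Theorem 2.1

**Step 1: feasibility and size.** By Lemma A.2 and (F2), each part is a matroid, and the encoding is their direct sum. For independent $I$, Lemma A.1 gives

$$v(I;A)\le\sum_j\Lambda^j\tau_j(A\cap W_j)\le\sum_j\sigma_j(A)\le\rho(A).$$

For $A=\{e\}$, the same bound shows that all tokens of type $e$ together carry at most $u_e$. Each type occurs in at most $h$ parts. In part $j$ it has at most $u_e/\Lambda^j<\Lambda^{h+3}$ tokens. This gives the size bound.

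**Step 2: represent a feasible point.** Let $x\in P$ be integral. By Lemma A.1 and (F1), we can write $\lambda x=\sum_jx^j$ with $x^j\in P(\sigma_j)$. Set

$$z^j_e=\big\lceil(1-\gamma)x^j_e/\Lambda^j\big\rceil.$$

If $A\subseteq W_j$ is not contained in $T$, then (A.2) gives $z^j(A)\le\tau_j(A)$. For $e\in T$, integrality of $x_e$ gives $z^0_e\le x_e$. Thus $z^0(A)\le\rho(A)=\tau_0(A)$ for $A\subseteq T$. The vectors $z^j$ are therefore the counts of an independent set $I$.

Its load $y=v(I)$ satisfies $y\ge(1-\gamma)\lambda x\ge\mu x$. For tiny types, $y_e\le x_e$. For any other type, each part containing it has token size $\Lambda^j\le u_e/\Lambda^3$. Hence

$$y_e\le(1-\gamma)x_e+hu_e/\Lambda^3\le(1-\gamma)x_e+\gamma u_e.$$

This proves (2.1).

**Step 3: compare objective values.** We may assume $\mu>\gamma$. Choose independent variables $Y_e$ with mean $y_e$ as follows.

- If $y_e=x_e$, let $Y_e=x_e$.
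- If $y_e<x_e$, let $Y_e\in\{0,x_e\}$. The upper value has probability at least $\mu$.
- If $y_e>x_e$, let $Y_e\in\{x_e,u_e\}$. The upper value has probability at most $\gamma$.

A DR-submodular function is concave in each coordinate. Applying Jensen's inequality one coordinate at a time gives $f(y)\ge\mathbb Ef(Y)$.

On the support of $Y$, $f$ is a submodular function of the set of nonconstant coordinates taking their upper values. By (F3), coupling these choices through one uniform variable $U$ cannot increase the expectation. In that coupling, $Y=x$ whenever $\gamma<U\le\mu$. Nonnegativity gives $f(y)\ge(\mu-\gamma)f(x)$. ∎

*Proof of Theorem 1.1(i).* Take $h=\lfloor1/(2\varepsilon)\rfloor+1$. Choose an admissible $\gamma$, depending only on $\varepsilon$, with $1/(2h)+5\gamma\le\varepsilon$. The number of tokens is $O_\varepsilon(n^{h+4})$, and $h+4\le1/(2\varepsilon)+5$.

The greedy algorithm with doubling and binary search evaluates $\rho$ in $O(n\log(r+2))$ feasibility queries. Each value of $\tau_j$ needs $O(h)$ such evaluations. To test independence, minimize the submodular function $\tau_j(A)-z(A)$ in each of the at most $hn$ nonempty parts. This takes polynomial time (Schrijver, 2003, Chapter 45).

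Finally, $I\mapsto f(v(I))$ is defined on all token sets because their total load is at most $u$. It is submodular by diminishing returns, which justifies the transfer stated in Section 2.2. ∎

## B The lower bound

### B.1 Ranks and load profiles

A type in $E_i$ has rank $\kappa_i$, and a transversal of $E_i$ has rank $K\kappa_i$. Counting accessible supply gives $\rho(E_i)\le2K\kappa_i$.

Let $Y$ be a group at level $i\ge2$, and let $Z$ be a transversal of level $i-1$. The suppliers at level $i-1$ have total supply $K\kappa_{i-1}=m\kappa_i$, so

$$\rho(Y)=\rho(Z)=m\kappa_i,\qquad \rho(Y\cup Z)\le(m+2)\kappa_i. \tag{B.1}$$

For the inequality, the only other accessible suppliers are the supplier of $Y$ and those at level $i-2$. Their supplies are $\kappa_i$ and at most $m\kappa_i/q\le\kappa_i$, respectively. The total rank is $\sum_iK\kappa_i\le2mq^L$.

Fix a $p$-encoding with at most $N$ tokens. For real $t>0$, define

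$$g_A(t)=\frac{\max\{v(I;A):I\text{ independent},\ |I|\le t\}}{\rho(A)},\qquad \delta(A)=1-g_A(N).$$

We write $g_e$ for $g_{\{e\}}$. Note that $g_A(t)=0$ for $t<1$.

### B.2 Two consequences of augmentation

**Lemma B.1 (Displacement).** *For independent sets $I,J$, there is $J_0\subseteq J$ with $|J_0|\le p|I|$ such that, for all $A,B\subseteq E$,*

$$v(I;A)\le v(J_0;B)+\rho(A\cup B)-v(J;B).$$

*Proof.* In each matroid, augment $I$ from $J\setminus I$ until its size is at least $|J|$. At most $|I|$ elements of $J$ are not added, including all of $I\cap J$. Let $J_0$ be the union of these $p$ exceptional sets. Then $I$ and $J\setminus J_0$ are disjoint, and their union is independent in every matroid. Feasibility and nonnegativity of the loads give
$$v(I;A)+v(J\setminus J_0;B)\le\rho(A\cup B).\qquad∎$$

**Lemma B.2 (Descending one level).** *For $Y$ and $Z$ as in (B.1),*

$$\frac1m\sum_{e\in Y}g_e(t)\le g_Z(mp^2t)+\delta(Y)+\delta(Z)+\frac2m.$$

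*Proof.* **Step 1: combine the types of the group.** Let $J$ attain $g_Y(N)$. For each $e\in Y$, apply Lemma B.1 to a set attaining $g_e(t)$, with $A=B=\{e\}$. We obtain $J_e\subseteq J$ with $|J_e|\le pt$ and

$$\kappa_ig_e(t)\le v(J_e;\{e\})+\kappa_i-v(J;\{e\}).$$

The union of the sets $J_e$ lies in $J$, so it is independent. It has at most $mpt$ tokens. Summing over $e$ and dividing by $m\kappa_i$ gives

$$\frac1m\sum_{e\in Y}g_e(t)\le g_Y(mpt)+\delta(Y).$$

**Step 2: pass to the transversal.** Apply Lemma B.1 to sets attaining $g_Y(mpt)$ and $g_Z(N)$, with $A=Y$ and $B=Z$. By (B.1),
$$g_Y(mpt)\le g_Z(mp^2t)+2/m+\delta(Z).\qquad∎$$

### B.3 Mixed tokens do not help on a random transversal

Put $b=m\ln(2N)$ and $R=q/b$.

**Lemma B.3 (Spreading).** *For a uniformly random transversal $Z$ of $E_i$,*

$$\mathbb E_Z\,g_Z(t)\le\frac1{|E_i|}\sum_{e\in E_i}g_e(t/R)+\frac7m.$$

*Proof.* Ignore tokens with no load on $E_i$. If none remain, the claim is immediate. Call a token $s$ *heavy* for $e\in E_i$ if $v_s(e)>v_s(E_i)/b$, and *light* otherwise. A token is heavy for at most $b$ types.

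**Step 1: control all light contributions.** Define

$$X_s=\frac1{v_s(E_i)}\sum_{e\in Z:\ s\text{ light for }e}v_s(e),\qquad X=\max_sX_s.$$

The variable $bX_s$ is a sum of independent variables in $[0,1]$, one per group, and its mean is at most $b/m$. Since $\exp(\xi)\le1+2\xi$ on $[0,1]$, we have $\mathbb E\exp(bX_s)\le\exp(2b/m)$. Jensen's inequality gives

$$\exp(b\,\mathbb EX)\le\sum_s\mathbb E\exp(bX_s)\le N\exp(2b/m).$$

Thus $\mathbb EX\le3/m$. For every independent set $I$, the light contributions to $Z$ total at most
$$X\,v(I;E_i)\le2XK\kappa_i.$$

**Step 2: count the heavy contributions.** Let $I$ attain $g_Z(t)$. Call $e\in Z$ *crowded* if more than $t/R$ tokens of $I$ are heavy for it. There are at most $tb$ heavy incidences, so at most $bR=K/m$ types are crowded. Their total load is at most $K\kappa_i/m$.

For any other $e\in Z$, the tokens of $I$ that are heavy for $e$ form an independent set of size at most $t/R$. They contribute at most $\kappa_ig_e(t/R)$ to $e$. Adding the three contributions gives

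$$g_Z(t)\le\frac1K\sum_{e\in Z}g_e(t/R)+\frac1m+2X.$$

Take expectations, using that each type lies in $Z$ with probability $1/m$. ∎

### B.4 Proof of Theorem 3.1

Choose a uniform transversal $Z_i$ of each level, independently of the random encoding. Averaging over both sources of randomness, put

$$\phi_i(t)=\mathbb E\,g_{Z_i}(t),\qquad a_i(t)=\frac1{|E_i|}\sum_{e\in E_i}\mathbb E\,g_e(t).$$

Accuracy gives $\mathbb E\delta(Y)\le\varepsilon$ for every group, and $\mathbb E\delta(Z_i)\le\varepsilon$. Lemmas B.3 and B.2 therefore yield

$$\phi_i(t)\le a_i(t/R)+\frac7m,\qquad a_i(t)\le\phi_{i-1}(mp^2t)+2\varepsilon+\frac2m,$$

the second for $i\ge2$. Iterating from level $L$ gives

$$1-\varepsilon\le\phi_L(N)\le a_1\!\left(\frac{N(mp^2)^{L-1}}{R^L}\right)+2(L-1)\varepsilon+\frac{9L}m.$$

By (3.1), the $a_1$ term is positive, so its argument is at least one. Hence $N\ge(R/(mp^2))^L$, which is the claimed bound. ∎

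*Proof of Theorem 1.1(ii).* Let $L$ be the largest integer with $(2L-1)\varepsilon<1$. Then $L\ge\max\{1,\ 1/(2\varepsilon)-1/2\}$. Fix $m$ satisfying (3.1), take $q=\lfloor n/(Lm^2)\rfloor$, and pad the instance with types of capacity zero. Either $N\ge n^L$ or $\ln(2N)=O_\varepsilon(\log n)$. In both cases,
$$N=\Omega_\varepsilon\big((n/(p^2\log n))^L\big).$$
Setting $p=1$ proves the claim. The bound has the same order for every constant $p$. ∎

## C Item splitting

*Proof of Theorem 4.1.*

**Step 1: the upper bound.** Delete items of value zero and scale $\rho$ so that every singleton value is at least $c_0$. Then $T$ is empty. The proofs of feasibility, the size bound, and (2.1) used integrality of $\rho$ and $x$ only on $T$, so they apply to this real-valued function.

Use the tokens as pieces, with the parameters of Theorem 1.1(i). Let $w(X)$ be the largest total load of an independent subset of $X$. This is a weighted matroid rank function, and hence is gross substitutes (see Dobzinski et al., 2021, Section 2). Feasibility gives $w(S_A)\le\rho(A)$. Applying (2.1) to a point with $x(A)=\rho(A)$ gives $w(S_A)\ge(1-\varepsilon)\rho(A)$. Finally, undo the scaling.

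**Step 2: demand sizes at a uniform price.** For the lower bound, let $w$ be an $\varepsilon$-splitting with $N$ pieces of the instance in Section 3.1, where (3.1) holds. The function

$$U_A(\theta)=\max_{X\subseteq S_A}\big(w(X)-\theta|X|\big)$$

is convex and piecewise linear. For all but finitely many $\theta>0$, and for every $A$, all maximizers have the same size $d_\theta(A)=-U_A'(\theta)$. We claim that $d_\theta$ is then subadditive and monotone.

Let $X$ be demanded from $S_{A\cup B}$. After the prices outside $S_A$ are raised prohibitively, some demanded set contains $X\cap S_A$. Thus $|X\cap S_A|\le d_\theta(A)$, and likewise for $B$. This proves subadditivity.

For monotonicity we use the following exchange property of gross substitutes (Fujishige and Yang, 2003; Murota and Shioura, 2018). If $|X|>|X'|$, some $s\in X\setminus X'$ satisfies
$$w(X)+w(X')\le w(X-s)+w(X'+s).$$
Suppose $A\subseteq B$, and let $X,X'$ be demanded from $S_A,S_B$ with $|X|>|X'|$. Since $X'+s\subseteq S_B$, the inequality shows that $X-s$ is also demanded from $S_A$. This contradicts uniqueness of the size.

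**Step 3: separate coarse and fine value.** Define

$$C(A)=\int_1^\infty d_\theta(A)\,d\theta,\qquad F(A)=\int_0^1d_\theta(A)\,d\theta.$$

Both functions are monotone and subadditive. They satisfy $C(A)+F(A)=w(S_A)$ and $F(A)\le N$. For $e\in E_1$, we have $C(e)=U_{\{e\}}(1)=0$, because $w(S_{\{e\}})\le1$.

For $Y$ and $Z$ as in (B.1), subadditivity of $F$ gives

$$\sum_{e\in Y}C(e)-C(Y)\le\sum_{e\in Y}w(S_{\{e\}})-w(S_Y)\le\varepsilon m\kappa_i.$$

Monotonicity of $C$ and $F$ gives

$$C(Y)-C(Z)\le C(Y\cup Z)-C(Z)\le w(S_{Y\cup Z})-w(S_Z)\le(\varepsilon+2/m)\,m\kappa_i.$$

**Step 4: iterate.** Let $\bar a_i$ be the average of $C(e)/\kappa_i$ over $E_i$. Add the last two inequalities, use $C(Z)\le\sum_{e\in Z}C(e)$, and average over $Y$ and $Z$. Since $m\kappa_i=K\kappa_{i-1}$, this yields

$$\bar a_i\le\bar a_{i-1}+2\varepsilon+2/m,\qquad \bar a_1=0.$$

Some transversal $Z$ of $E_L$ has $C(Z)\le\bar a_LK\kappa_L$. Therefore, by (3.1),

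$$N\ge F(Z)=w(S_Z)-C(Z)\ge\big(1-(2L-1)\varepsilon-2L/m\big)\,mq^L\ge q^L.$$

Choosing $L,m,q$ as in the proof of Theorem 1.1(ii) gives $N=\Omega_\varepsilon(n^{1/(2\varepsilon)-1/2})$. ∎
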